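\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Group Fairness in Online Classification\\ with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
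\maketitle

\begin{abstract}
We consider an online classifier that faces i.i.d.\ individuals and sees a label only when it accepts. Suppose that some learner, ignoring fairness, has regret $\rho\sqrt T$ against a hypothesis class. What regret is possible for the same class and population under group fairness constraints? We give a black-box reduction that makes any such learner satisfy a convex constraint on $m$ group statistics, exactly and at every round, with regret $\tilde O(m\rho\sqrt T)$. The reduction extends to equal opportunity under an unknown distribution. When fairness is required on average over the rounds, we determine the worst-case answer up to logarithmic factors: it is $\min\{\rho\sqrt{mT},(\rho T)^{2/3}\}$. The lower bound holds for statistical parity and for equal opportunity among disjoint groups. Fairness across a few groups is therefore nearly free for every class, while fairness across many groups can raise the regret from $\sqrt T$ to $T^{2/3}$. With full feedback no such increase is possible.
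\end{abstract}

\section{Introduction}

A lender learns nothing about the applicants it turns down, and an employer learns nothing about the candidates it does not hire. To improve, such a decision maker has to accept some people in order to find out what happens. A fairness requirement applies to these experimental decisions as well. It therefore limits which data can be collected, which has no counterpart in batch learning.

Bechavod, Ligett, Roth, Waggoner and Wu \cite{BLRWW19} asked how much regret this costs. For two groups and a finite class $\cH$ they enforce approximate equal opportunity \cite{HPS16} at every round with regret $\tilde O(\sqrt T\ln|\cH|)$, and they conclude that the cost is mild. That conclusion compares two bounds that are worst-case over classes of a given size. It leaves open what happens for a particular class and population, where the best learner may be far better than $\ln|\cH|$ suggests. Such a learner may also be improper, and it may owe its advantage to an unfair way of exploring. This paper asks: ``\emph{given the best learner for a problem, how much of its performance can a fair learner keep?}''

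\subsection{Our Model and Results}

Examples $(x,y)\in\cX\times\{\pm1\}$ are drawn i.i.d.\ from a distribution $\cD$ with marginal $\cD_\cX$. The features $x$ include group membership. A \emph{policy} $\pi:\cX\to[0,1]$ gives the probability of accepting each individual. Its \emph{value} is $u(\pi)=\E[y\pi(x)]$, and its classification error is $\Prob(y=1)-u(\pi)$. The hypothesis class $\cH$ is a finite set of $\{0,1\}$-valued policies, and $\Delta(\cH)$ is its convex hull. None of our upper bounds involves $|\cH|$. They are stated in terms of the following quantity.

\begin{definition}[$\rho$-learner]
Fix $\cH$, $\cD_\cX$, a horizon $T\ge4$ and $\rho\ge1$. An online algorithm is a \emph{$\rho$-learner} if for every $\cD$ with marginal $\cD_\cX$, with probability at least $1-1/T$, its policies satisfy
\[
\sum_{t=1}^n\Big(\max_{h\in\cH}u(h)-u(\pi_t)\Big)\le\rho\sqrt n\qquad\text{for all }n\le T .
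\]
\end{definition}

The learner may be tailored to $\cH$ and $\cD_\cX$, and its policies need not lie in $\Delta(\cH)$. Since $\rho$ may depend on $T$, slower rates are covered too: regret $n^\alpha$ with $\alpha\ge1/2$ gives $\rho\sqrt T=T^\alpha$.

\begin{definition}[Constraint on $m$ statistics]\label{def:constraint}
Let $\psi:\cX\to[-1,1]^m$ and let $\cC\subseteq[-1,1]^m$ be closed and convex. A policy $\pi$ is \emph{fair} if $S(\pi):=\E[\psi(x)\pi(x)]\in\cC$. We assume that the constant policy $1/2$ is fair. An algorithm is \emph{fair at every round} if each $\pi_t$ is fair, and \emph{fair on average} if $\frac1T\sum_t\pi_t$ is fair.
\end{definition}

\begin{remark}
This covers exact, additive and multiplicative statistical parity \cite{DHPRZ12} among $m$ groups, which may overlap. For these constraints we take $\cD_\cX$ as known, which separates the cost of obeying a constraint from the cost of estimating it. Equal opportunity depends on the labels, and we treat it with $\cD$ unknown.
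\end{remark}

\paragraph{An initial approach.}
One could charge the learner a price $\lambda\cdot\psi(x)$ for accepting $x$, and adjust $\lambda$ in response to violations. There are two obstacles. If the prices change, the learner no longer faces i.i.d.\ data and its guarantee is void. If they stay fixed, even at their ideal values, the individual policies that it proposes can be very unfair.

\paragraph{Our results.}
Suppose that a $\rho$-learner exists. The table shows the regret that can then be guaranteed against the best fair policy in $\Delta(\cH)$, for constraints on at most $m$ statistics. It omits logarithmic factors and assumes $\rho\le\sqrt T$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & upper bound & lower bound\\ \hline
full feedback, fair at every round & $\rho\sqrt T$ & \\
partial feedback, fair on average & $\min\{\rho\sqrt{mT},\,(\rho T)^{2/3}\}$ & $\min\{\rho\sqrt{mT},\,(\rho T)^{2/3}\}$\\
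partial feedback, fair at every round & $\min\{m\rho\sqrt{T},\,(\rho T)^{2/3}\}$ & $\min\{\rho\sqrt{mT},\,(\rho T)^{2/3}\}$
\end{tabular}
\end{center}

The upper bounds that involve $m$ come from a black-box reduction (Theorem \ref{thm:main}). It has no fairness slack and does not need a strictly feasible policy. For equal opportunity between two groups with slack $\beta$, it gives regret $\tilde O(\rho\sqrt T+1/\beta^2)$ (Theorem \ref{thm:eo}). So the tradeoff between regret and slack found in \cite{BLRWW19} is available on top of any learner, and its second term does not depend on the class.

The lower bound (Theorem \ref{thm:lower}) shows that the cost stops being mild when there are many groups. An unconstrained learner can run a pilot study on a few groups and use what it finds in all of them. A fair learner has to run the study in every group. With about $T^{1/3}$ groups this turns regret $\tilde O(\sqrt T)$ into $\tilde\Omega(T^{2/3})$, even if the groups' rates are allowed to differ by a factor of two.

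One gap remains. For fairness at every round our bounds match when $m$ is polylogarithmic and when $m\ge(T/\rho^2)^{1/3}$. In between they differ by a factor of at most $\sqrt m$.

\subsection{Additional Related Work}

The feedback model is apple tasting \cite{HLL00}, and the closest work is \cite{BLRWW19}. Its algorithm modifies one particular learner \cite{AHK14}, and its lower bound measures the cost of estimating the constraint. Ours holds when the constraint is known. Later work in this feedback model studies subgroup regret \cite{BL20} and individual fairness \cite{BR23}. Constraints at every round have been handled under modeling assumptions on the rewards \cite{PGBJ21,HSA25}, and optimal rates are known for some specific fair contextual bandit models \cite{XWJZY26}.

Lagrangian reductions are standard in batch fair classification \cite{ABDLW18,KNRW18} and in bandits with long-term constraints \cite{ISSS19,SSF23}. The online versions bound cumulative violations, and they need a base learner that copes with adaptively changing prices. Oracle-efficient learners for adversarial losses now attain near-optimal worst-case regret \cite{BH26}, but worst-case rates do not answer our question. We do not know of an earlier reduction that assumes only an i.i.d.\ guarantee and enforces the constraint at every round.

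We use several known ideas. The search for prices is a center-of-gravity method \cite{Gru60,BV04}. Recovering a feasible mixture from the cuts follows \cite{PR08}, and regret was controlled along a cutting-plane method in \cite{AFHKR11}. Our two harmonic sampling schedules are versions of Levin's economical work investment strategy (see \cite{Gol17}). The unconstrained learner in our lower bound adapts the low-variance exploration of \cite{DHK11}, and it exploits the fact that testing can be cheaper than learning \cite{BBBY12}.

\section{Additional Preliminaries}

\paragraph{The Online Setting:}
In each round $t=1,\dots,T$ the algorithm deploys a policy $\pi_t$. An example $(x_t,y_t)\sim\cD$ is drawn, and the algorithm sees $x_t$ and accepts with probability $\pi_t(x_t)$. If it accepts, it observes $y_t$ and its \emph{reward} is $y_t$. Otherwise its reward is $0$. To deploy a mixture of policies, it draws one component before seeing $x_t$ and \emph{executes} that component.

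\begin{example}
For groups $\Gamma_1,\dots,\Gamma_m\subseteq\cX$, let $\psi_j$ be the indicator of $\Gamma_j$. Then $S_j(\pi)/\Prob(\Gamma_j)$ is the acceptance rate in group $j$. Requiring these rates to be equal, or within $\gamma$ of each other, or within a factor $4/5$ of each other, is a convex constraint on $S(\pi)$.
\end{example}

\paragraph{Regret:}
Let $\OPT$ be the largest value of a fair policy in $\Delta(\cH)$; we assume there is one. The regret of a fair algorithm is $\sum_t(\OPT-u(\pi_t))$.

\paragraph{Standard Tools:}
For a convex body $K\subset\R^m$ and $v\in\R^m$, write $\omega_K(v)=\max_{\lambda,\lambda'\in K}(\lambda-\lambda')\cdot v$.

\begin{lemma}\label{lem:geometry}
(i) Every halfspace containing the centroid of $K$ contains at least a $1/e$ fraction of its volume \cite{Gru60}.

(ii) If $v\ne0$, the slab $\{\lambda:c\le\lambda\cdot v\le c+h\}$ contains at most an $mh/\omega_K(v)$ fraction of its volume.

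(iii) If $X$ is a real log-concave variable with mean $0$ and standard deviation $\sigma>0$, then $\Prob(X\le0)\ge1/e$, its density is at most $1/\sigma$, and $\Prob(|X|>t\sigma)\le e^{1-t}$ \cite{LV07}.
\end{lemma}

Part (ii) holds because $K$ contains the two cones that join any section to the two extreme points in direction $v$.

\begin{lemma}\label{lem:counts}
Let $Y$ be a sum of finitely many adapted $\{0,1\}$-valued variables, and let $A$ be the sum of their conditional means. Each of the inequalities $Y\le2A+t$ and $A\le2(Y+t)$ holds with probability at least $1-e^{-t}$.
\end{lemma}

This is Markov's inequality for the supermartingales $e^{Y-(e-1)A}$ and $e^{(1-1/e)A-Y}$.

\section{Black-Box Algorithm}\label{sec:alg}

Let $\nu$ be the smallest eigenvalue of $\Sigma=\E[\psi\psi^\top]$. After discarding linearly dependent statistics, $\nu>0$. For disjoint groups it is the mass of the smallest group. It enters our bounds only through a logarithm.

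\begin{theorem}\label{thm:main}
Given a $\rho$-learner and a constraint on $m$ statistics, there are algorithms with the following guarantees, where $L=O(\log(mT/\nu))$.
\begin{enumerate}
\item[(a)] One is always fair at every round and has expected regret $O\big(mL\,(\rho+\sqrt L)\sqrt T\big)$.
\item[(b)] One is always fair on average and has expected regret $O\big(\sqrt{mL}\,(\rho+\sqrt L)\sqrt T\big)$.
\end{enumerate}
\end{theorem}

For a partition of $\cX$ into groups $\Gamma_1,\dots,\Gamma_m$, let $\FPR_j(\pi)=\E[\pi(x)\mid x\in\Gamma_j,\,y=-1]$. Call $\pi$ \emph{$\gamma$-fair} if these rates are within $\gamma$ of each other.

\begin{theorem}\label{thm:eo}
Let $\gamma\ge0$ and $\beta,\delta\in(0,1]$, and suppose $\Prob(x\in\Gamma_j,\,y=-1)\ge\mu$ for all $j$. There is an algorithm that is given a $\rho$-learner and $\mu$, and no other information about $\cD$, such that with probability $1-\delta$ all of its policies are $(\gamma+\beta)$-fair. Its expected regret against the $\gamma$-fair policies in $\Delta(\cH)$ is
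\[
\tilde O\left(\frac{m\rho\sqrt T}{\mu}+\frac{m+\ln(1/\delta)}{\mu\beta^2}\right).
\]
\end{theorem}

The remaining upper bounds in the table do not depend on $m$. They are information-theoretic, and we prove them in Appendix \ref{app:etc}.

\begin{proposition}\label{prop:etc}
If a $\rho$-learner exists, then for any constraint as in Definition \ref{def:constraint} some algorithm is fair at every round and has expected regret $O((\rho T)^{2/3}\log T)$. If all labels are revealed, it can achieve $O(\rho\sqrt T\log T)$.
\end{proposition}

\begin{remark}
The reductions in Theorems \ref{thm:main}(a) and \ref{thm:eo} are efficient. They call the learner, evaluate the statistics of its policies, maximize linear functions over the constraint set, solve linear programs, and compute centroids. The only property of the centroid that we use is that every halfspace containing it has a third of the volume. Such a point can be found in polynomial time with high probability \cite{BV04}, and a failure to find one does not affect fairness.
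\end{remark}

\paragraph{Algorithm.}
The algorithm for Theorem \ref{thm:main}(a) repeats the following steps.
\begin{enumerate}
\item Keep a library of policies with certified lower bounds on their values. Compute the set $K$ of prices at which no library policy reaches a target level.
\item Start a fresh copy of the learner, with prices fixed at the centroid of $K$.
\item Mix each policy that it proposes with library policies that cancel its unfairness exactly.
\item Stop this copy once it has produced a policy that removes a constant fraction of $K$, or has shown that the target is too high.
\end{enumerate}

\paragraph{Analysis.}
There are three steps.
\begin{itemize}
\item We turn the learner into one that responds to prices, with a regret bound that does not grow with the prices.
\item We show that the cost of cancelling a policy's unfairness is governed by the width of $K$ in the direction of that unfairness.
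\item We bound the sum of these widths. A learner that often proposes policies of large width must propose some that would shrink $K$, and we find them by re-executing each proposal a random number of times.
\end{itemize}

A \emph{candidate} is a pair $(\pi,v)$ of a policy and a known vector $v\in[-2,2]^m$, its \emph{imbalance}. Mixing candidates averages both entries. A mixture is \emph{balanced} if its imbalance is $0$.

\begin{definition}
A \emph{priced family} with parameters $\rho'\ge1$ and $\zeta\in(0,1/2]$ has $2m$ initial candidates with imbalances $\pm\zeta e_j$. For each $\lambda\in[-2/\zeta,2/\zeta]^m$ it also has a procedure that proposes candidates $(\pi_s,v_s)$, moving to the next one after $\pi_s$ has been executed once. A fresh invocation of a procedure is a \emph{run}. A run is \emph{honest} if, whenever it proposes its $s$-th candidate with $s\le T$,
\begin{equation}\label{eq:honest}
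\sum_{i\le s}\big(u(\pi_i)-\lambda\cdot v_i\big)\ge s\cdot\OPT-\rho'\sqrt s .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:core}
Given a priced family, let $L=\lceil8\ln(mT/\zeta)\rceil$ and $\bar\rho=\rho'+2\sqrt L$. There are algorithms that make $O(mL^2)$ runs and have the following guarantees, where $q$ is the probability that some run is not honest.
\begin{enumerate}
\item[(a)] Every deployed mixture is balanced, and the expected regret up to any time $t\le T$ is at most $O(mL\bar\rho\sqrt T)+2qT$.
\item[(b)] The imbalances of the $T$ deployed mixtures sum to $0$, and the expected regret is at most $O(\sqrt{mL}\,\bar\rho\sqrt T)+2qT$.
\end{enumerate}
\end{proposition}

We prove part (a) in Sections \ref{sec:search} and \ref{sec:regret}, and part (b) in Appendix \ref{app:average}. Together with Lemma \ref{lem:priced} below, it gives the main theorem. Theorem \ref{thm:eo} uses a different priced family, which we construct in Appendix \ref{app:eo}.

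\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:core} to the family of Lemma \ref{lem:priced}. There each candidate has $S(\pi)-v\in\cC$. By convexity so does each mixture, and hence balanced mixtures are fair. In case (b) this applies to the average of the deployed mixtures. A union bound over the runs gives $2qT=O(mL^2)$. This is dominated by the stated bounds unless they exceed $T$, in which case they hold trivially.
\end{proof}

\subsection{Step 1: Constructing Priced Learners}

\begin{lemma}\label{lem:priced}
A $\rho$-learner yields a priced family with $\rho'=2\rho$ and $\zeta=\nu/(2\sqrt m)$. Every candidate satisfies $S(\pi)-v\in\cC$, and each run is honest with probability at least $1-1/T$.
\end{lemma}

\begin{proof}
The initial policies are $\frac12\pm\zeta\,\psi(x)^\top\Sigma^{-1}e_j$. They take values in $[0,1]$, and their statistics are $S(1/2)\pm\zeta e_j$.

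Given $\lambda$, let $\tau(x)=\lambda\cdot\psi(x)$, and let $c$ maximize $\lambda\cdot c$ over $\cC$. If $|\tau(x)|\le1$, follow the learner. When it accepts, give it a random $\pm1$ label with mean $(y-\tau(x))/2$. If $|\tau(x)|>1$, the sign of $y-\tau(x)$ does not depend on $y$. In that case accept exactly when $\tau(x)<-1$, and give the learner a fair coin if it asks for a label. Let $\pi_s$ be the resulting policy when the learner's own policy is $\pi'_s$, and set $v_s=S(\pi_s)-c$.

The learner sees i.i.d.\ examples with marginal $\cD_\cX$. Let $\pi^*\in\Delta(\cH)$ be fair with value $\OPT$. We have $\lambda\cdot c\ge\lambda\cdot S(\pi^*)$, and $\pi_s$ is pointwise optimal where $|\tau|>1$. Therefore
\[
\OPT-\big(u(\pi_s)-\lambda\cdot v_s\big)\le\E[(y-\tau)(\pi^*-\pi_s)]\le\E\big[\one\{|\tau|\le1\}(y-\tau)(\pi^*-\pi'_s)\big].
\]
The right side is twice the learner's regret against $\pi^*$ at step $s$. Summing over $s$ gives \eqref{eq:honest}.
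\end{proof}

\subsection{Step 2: Searching for Prices}\label{sec:search}

Both parts of Proposition \ref{prop:core} use the following scheme, with a stopping threshold $\eps_*\ge4\bar\rho/\sqrt T$ to be chosen later.

\paragraph{The library.}
Each library entry is a candidate $(\pi,v)$ with a number $f$, its \emph{floor}. The floor is \emph{correct} if $f\le u(\pi)$. We start with the initial candidates and floors $-1$. Let
\[
F(\lambda)=\max\{f-\lambda\cdot v:\ (\pi,v,f)\text{ in the library}\}.
\]
By linear programming duality, the largest floor of a library mixture with imbalance $v^\circ$ is
\begin{equation}\label{eq:dual}
\inf_{\lambda\in\R^m}\big(F(\lambda)+\lambda\cdot v^\circ\big),
\end{equation}
and such a mixture exists whenever this infimum is finite.

\paragraph{Phases.}
We keep numbers $a$ and $\eps$, initially $-1$ and $2$. We always have $a\le\min F$ and $a+\eps\le1$, and we intend that $\OPT\le a+\eps$. While $\eps>\eps_*$ we carry out a \emph{phase} with
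\[
\ell=a+\eps/2,\qquad n=\lceil16\bar\rho^2/\eps^2\rceil\le T,\qquad K=\{\lambda:F(\lambda)\le\ell\}.
\]
The phase repeats the following. If $\min F\ge a+\eps/4$, it increases $a$ by $\eps/4$ and ends. Otherwise it starts a run at some $\lambda\in K$. The run either adds entries to the library, which shrinks $K$, or \emph{concedes}, which ends the phase. After each phase $\eps$ is multiplied by $3/4$, so there are $O(L)$ phases. Once $\eps\le\eps_*$, we deploy in all remaining rounds a balanced library mixture with floor at least $a$. It exists by \eqref{eq:dual}.

Since $F(\lambda)\ge-1+\zeta\|\lambda\|_\infty$, we have $K\subseteq[-2/\zeta,2/\zeta]^m$. When a run starts, $\min F<\ell-\eps/4$, so $K$ contains a cube of half-side $\eps/(8m)$ around a minimizer of $F$. Hence, if $K_1$ is the set $K$ at the start of the phase,
\begin{equation}\label{eq:volume}
\vol(K)\ge e^{-O(mL)}\vol(K_1)\qquad\text{whenever a run starts.}
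\end{equation}

\begin{lemma}[Compensation]\label{lem:comp}
Suppose $a\le\min F<a+\eps/4$. Let $\lambda\in K$ and $\omega_K(v^\circ)\le\eps/4$. Then some library mixture has imbalance $v^\circ$ and floor at least $a-\eps/4+\lambda\cdot v^\circ$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} it suffices to show that $F(\lambda')+(\lambda'-\lambda)\cdot v^\circ\ge a-\eps/4$ for all $\lambda'$. This is immediate for $\lambda'\in K$. Otherwise let $\lambda_0$ minimize $F$, and write $\lambda'=\lambda''+t(\lambda''-\lambda_0)$ with $F(\lambda'')=\ell$ and $t>0$. Convexity gives $F(\lambda')\ge\ell+t\eps/4$. Since $\lambda,\lambda_0,\lambda''\in K$, we also have $(\lambda'-\lambda)\cdot v^\circ\ge-(1+t)\eps/4$. Add the two inequalities.
\end{proof}

\paragraph{Runs.}
A run examines at most $n$ candidates. Let $r_s$ be the reward from the first execution of $\pi_s$, and define
\[
g_s=u(\pi_s)-\lambda\cdot v_s,\qquad G_s=\sum_{i\le s}(g_i-\ell),\qquad \hat G_s=\sum_{i\le s}(r_i-\lambda\cdot v_i-\ell).
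\]
Every run obeys two rules.
\begin{enumerate}
\item[(R1)] When candidate $s$ is proposed, concede if $\hat G_{s-1}+1-\lambda\cdot v_s-\ell<-n\eps/4$.
\item[(R2)] If the run is still going after $n$ candidates have been executed, let $(\bar\pi,\bar v)$ be their average. If $\hat G_n\ge\sqrt{Ln}$, add it to the library with floor $\ell+\lambda\cdot\bar v$. Otherwise concede.
\end{enumerate}
A \emph{failure} occurs when \eqref{eq:honest} is violated, or when $|\hat G_s-G_s|>\sqrt{Ln}$ for some $s\le n$. By Azuma's maximal inequality, the second event has probability at most $2e^{-L/2}$ in each run.

\begin{lemma}\label{lem:valid}
Until the first failure, $\OPT\le a+\eps$, the floors added by (R2) are correct, and $G_s\ge-n\eps/2$ whenever candidate $s$ passes (R1).
\end{lemma}

\begin{proof}
The choice of $n$ gives $n\eps/4\ge\rho'\sqrt n+2\sqrt{Ln}$. If (R1) concedes, then $G_s<-n\eps/4+\sqrt{Ln}\le-\rho'\sqrt s$, so \eqref{eq:honest} gives $\OPT<\ell$. If (R2) concedes, then $G_n<2\sqrt{Ln}$, so \eqref{eq:honest} gives $\OPT<\ell+\eps/4$. In both cases $\OPT\le a+3\eps/4$, as the next phase requires. A phase that increases $a$ leaves $a+\eps$ unchanged.

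If (R2) adds an entry, then $G_n\ge0$, so its floor is correct. If candidate $s$ passes (R1), then $u(\pi_s)\ge-1$ gives $G_s\ge-n\eps/4-2-\sqrt{Ln}\ge-n\eps/2$.
\end{proof}

\subsection{Step 3: Regret Analysis}\label{sec:regret}

We now specify the runs for Proposition \ref{prop:core}(a). Set $\eps_*=4mL\bar\rho/\sqrt T$, and start each run at the centroid $\lambda$ of $K$. For a candidate that passes (R1), let
\[
\omega_s=\omega_K(v_s),\qquad w_s=\frac{\eps}{\eps+4\omega_s},\qquad \theta_s=\ell+\lambda\cdot v_s-\frac{\omega_s}{6m},
\]
and do the following.
\begin{enumerate}
\item If $\theta_s\le-1$, add the candidate to the library with floor $\theta_s$ and end the run.
\item Otherwise the candidate is \emph{played}. Draw $N_s\in[T]$ with $\Prob(N_s\ge k)=1/k$. Deploy the mixture that puts weight $w_s$ on $\pi_s$ and weight $1-w_s$ on the library mixture of Lemma \ref{lem:comp} for $v^\circ=-\eps v_s/(4\omega_s)$. Continue until $\pi_s$ has been executed $N_s$ times. Only the first execution is reported to the procedure.
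\item If the mean of these $N_s$ rewards is at least $\theta_s+\sqrt{L/N_s}$, add the candidate with floor $\theta_s$ and end the run.
\end{enumerate}
The mixture in step 2 is balanced. (If $\omega_s=0$, then $v_s=0$ and $w_s=1$.) We also count it as a failure if the mean in step 3 differs from $u(\pi_s)$ by more than $\sqrt{L/N_s}$. This has probability at most $2e^{-L/2}$. Until the first failure, all floors are correct.

\begin{lemma}\label{lem:runs}
Each phase has $O(mL)$ runs.
\end{lemma}

\begin{proof}
A run that does not concede adds an entry with $f-\lambda\cdot v\ge\ell-\omega_K(v)/(6m)$. If $v=0$, then $\min F\ge\ell$ and the phase ends. Otherwise the new $K$ lies in $\{\lambda':(\lambda'-\lambda)\cdot v\ge-\omega_K(v)/(6m)\}$. By Lemma \ref{lem:geometry}(i) and (ii), this keeps at most a fraction $2/3+1/6$ of the volume. Now apply \eqref{eq:volume}.
\end{proof}

For the analysis, let the phases continue past time $T$ until they finish, but stop after the candidate at which the first failure occurs. By Lemma \ref{lem:comp}, the mixture in step 2 has value at least $w_sg_s+(1-w_s)(a-\eps/4)$. Since $\OPT\le a+\eps$, its regret is at most the nonnegative \emph{charge}
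\[
w_s(\ell-g_s)^++2\eps .
\]

\begin{lemma}\label{lem:charge}
Conditional on the past, the expected total charge of a run is $O(mLn\eps)$.
\end{lemma}

\begin{proof}
All sums below are over the played candidates, which form a prefix of the run. Each execution of $\pi_s$ takes $1/w_s$ rounds in expectation, and $\E N_s\le L$. So the expected charge is at most
\begin{equation}\label{eq:charge}
L\cdot\E\sum_s\big((\ell-g_s)^++2\eps+8\omega_s\big).
\end{equation}
Let $D_s=u(\pi_s)-\theta_s=g_s-\ell+\omega_s/(6m)$, and let $Z=\sum_sD_s^+$. Lemma \ref{lem:valid} gives $\sum_s(g_s-\ell)\ge-n\eps/2$. Also $(g_s-\ell)^+\le D_s^+$. It follows that
\[
\sum_s(\ell-g_s)^+\le Z+\frac{n\eps}{2}\qquad\text{and}\qquad\sum_s\frac{\omega_s}{6m}\le Z+\frac{n\eps}{2}.
\]
By \eqref{eq:charge} it remains to show that $\E Z\le2n\eps$.

Call a played candidate a \emph{hit} if $D_s\ge\eps$ and $N_s\ge4L/D_s^2$. A hit either ends the run in step 3 or causes a failure, so there is at most one. Played candidates have $D_s<2$. Hence, when $D_s\ge\eps$, we have $1\le4L/D_s^2\le T$, and the conditional probability of a hit is at least $D_s^2/(8L)$. Thus $\E\sum_sD_s^2\,\one\{D_s\ge\eps\}\le8L$. By Cauchy--Schwarz, $\E Z\le n\eps+\sqrt{8Ln}\le2n\eps$.
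\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}(a)]
By Lemmas \ref{lem:runs} and \ref{lem:charge}, a phase has expected charge $O(m^2L^2\bar\rho^2/\eps)$. These bounds form a geometric series with sum $O(m^2L^2\bar\rho^2/\eps_*)$. Charges are nonnegative, so stopping at an earlier time only reduces their total. The rounds after the last phase add at most $\eps_*T$. Both terms are $O(mL\bar\rho\sqrt T)$.

If a failure occurs, the regret is at most $2T$. This happens with probability at most $q+O(mL^2Te^{-L/2})=q+O(1/T)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now show that the factor $\sqrt m$ cannot be avoided by any algorithm, black-box or not. In our instance individuals carry many rare attributes. A classifier chooses one attribute, and then applies a separate rule in each group to the people who have it. The labels from a group reveal almost nothing until enough of its members have been accepted, and at that point they reveal the right attribute. An unconstrained learner pays to reach this threshold in only a few groups. A fair learner cannot reach it in one group without paying about as much in all of them.

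\begin{theorem}\label{thm:lower}
There are constants $C,c>0$ such that the following holds whenever $m\ge2$, $\rho\ge1$, $T\ge4$ and $T\ge C\rho^2m^3\ln^2T$. There are a marginal $\cD_\cX$ with $m$ disjoint groups of equal mass and a class $\cH$ such that:
\begin{enumerate}
\item[(a)] An $O(\rho\log^2T)$-learner exists.
\item[(b)] Suppose that for every $\cD$ with marginal $\cD_\cX$, with probability at least $0.9$, an algorithm's time-averaged acceptance rates $\bar r_1,\dots,\bar r_m$ satisfy
\[
\bar r_j\le2\,\bar r_{j'}+c\rho\sqrt{m/T}\qquad\text{for all }j,j'.
\]
Then for some such $\cD$ it has expected regret at least $c\rho\sqrt{mT}$ against a classifier in $\cH$ whose acceptance, false positive and false negative rates are the same in all groups. The same holds if the $\bar r_j$ are its time-averaged false positive rates.
\end{enumerate}
\end{theorem}

For the largest permitted $m$ the bound is $\tilde\Omega((\rho T)^{2/3})$, which matches Proposition \ref{prop:etc}.

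\paragraph{The instance.}
Set
\[
Q=\Big\lfloor\rho\sqrt{T/(8m^3)}\Big\rfloor,\qquad p=\frac{8m^3Q}{T},\qquad k=\lceil m\ln T\rceil,\qquad M=10mk .
\]
Then $p\le1$, $pQ\le\rho^2$ and $m^2Q\ge\rho\sqrt{mT}/6$. By taking $C$ large, we can make $Q$ exceed any fixed multiple of $\ln T$. Let $\mathbb F$ be a field of characteristic two with $100T^2\le|\mathbb F|\le200T^2$.

An individual has a uniform group $j\in[m]$ and a uniform tag $(z,\sigma)\in\mathbb F\times\{\pm1\}$, and is \emph{active} with probability $p$. These are independent and observed. An active individual has $M$ independent attributes $\xi_i\in\{0,1\}$, each equal to $1$ with probability $1/m$. An inactive individual has $\xi=0$.

Fix a map $\chi:\mathbb F\to\{\pm1\}$ that takes both values equally often. Let $\Phi$ be the family of functions $\phi(z,\sigma)=\sigma\chi(P(z))$, indexed by the polynomials $P$ of degree less than $Q$. Each $\phi$ equals $1$ on exactly half of the tags. For uniform $P$, the values of $\phi$ on any $Q$ tags with distinct $z$ are independent and uniform. Let
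\[
h_{i,\phi}(x)=\one\{\xi_i=1,\ \phi(z,\sigma)=1\}.
\]
A classifier in $\cH$ chooses one attribute $i$. In each group $j$ it then either rejects everyone or follows $h_{i,\phi_j}$ for some $\phi_j\in\Phi$.

We prove part (a) in Appendix \ref{app:free}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Under the \emph{null} distribution, $y$ is independent of $x$ and $\Prob(y=1)=3/8$. False positive rates then equal acceptance rates, so the two versions of the hypothesis coincide. We use the hypothesis only under the null.

The \emph{alternative} $(i,\phi_1,\dots,\phi_m)$ differs from the null only on individuals with $\xi_i=1$. For such an individual in group $j$, the probability that $y=1$ is $3/4$ if $\phi_j(z,\sigma)=1$, and $0$ otherwise.

Let $c_0=10^{-4}$ and $c=c_0/6$. If the algorithm's expected regret against rejecting everyone is at least $c_0m^2Q$ under the null, we are done. So suppose it is smaller.

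\emph{Few people are accepted in each group.} Let $A_j=T\bar r_j/m$. This is the sum over rounds of the conditional probability of accepting a member of group $j$. The regret under the null is $\frac14\sum_j\E A_j$. By Markov's inequality, $\min_jA_j\le40c_0mQ$ with probability at least $0.9$. On the fairness event this gives $A_j\le81c_0mQ$ for all $j$. Now apply Lemma \ref{lem:counts} with $t=\ln(10m)$. With probability at least $0.7$ under the null, at most $mQ/20$ people are accepted in every group.

\emph{Few attributes are well represented among them.} Fix a set $B$ of at most $mQ/20$ rounds. Call an attribute \emph{heavy} for $B$ if more than $Q$ of the individuals arriving in these rounds have it. Given which individuals are active, the attributes are heavy independently, each with probability at most $(e/20)^Q\le e^{-Q}$. So $k$ or more of them are heavy with probability at most $M^ke^{-kQ}\le e^{-mQ\ln T/2}$. There are at most $e^{mQ\ln T/10}$ sets $B$. Hence, with probability at least $0.99$, every such set has fewer than $k$ heavy attributes. Also, with probability at least $0.99$, all $T$ values of $z$ are distinct.

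Let $E_i$ be the event that the values of $z$ are distinct and that each group has at most $Q$ accepted members with attribute $i$. We have shown that with probability at least $0.68$, the event $E_i$ holds for all but $mk=M/10$ attributes. So we can fix an $i$ for which $E_i$ has null probability at least $0.6$.

\emph{The alternative goes unnoticed.} Draw $\phi_1,\dots,\phi_m$ independently and uniformly. Any $Q$ individuals in one group with attribute $i$ and distinct $z$ then have independent labels, each positive with probability $3/8$. Different groups are independent. So every transcript of features, decisions and observed labels that belongs to $E_i$ is exactly as likely as under the null. Therefore $\Prob(E_i)\ge0.6$ under some fixed alternative $(i,\phi_1,\dots,\phi_m)$.

Under this alternative, let $h^*$ follow $h_{i,\phi_j}$ in each group $j$. By symmetry, its rates are the same in all groups. It is Bayes optimal, so the regret against it is never negative. Its total value is $Tu(h^*)=Tp/(4m)=2m^2Q$. Every policy has $u(\pi)\le\frac12\E[\xi_i\pi(x)]$. On $E_i$, at most $mQ$ people with attribute $i$ are accepted. By Lemma \ref{lem:counts} with $t=3$, we have $\sum_tu(\pi_t)\le mQ+3$ with probability at least $1/2$. The expected regret is therefore at least $(2m^2Q-mQ-3)/2\ge m^2Q/2$.
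\end{proof}

\appendix

\section{Missing Proofs for Section \ref{sec:alg}}

\subsection{Proof of Proposition \ref{prop:core}(b)}\label{app:average}

We use the scheme of Section \ref{sec:search} with $\eps_*=C\bar\rho\sqrt{mL/T}$ for a large constant $C$. Candidates are now executed without compensation, and the accumulated imbalance is cancelled at the end of each phase. To keep this affordable, we tilt the choice of prices toward that imbalance.

\paragraph{The runs.}
Fix a phase. Run $i$ starts with the body $K_i$ and uses the prices $\lambda_i$. Let $V_i$ be the total imbalance of the candidates that it executes, and let
\[
X_i(\lambda)=\frac{(\lambda-\lambda_i)\cdot V_i}{n\eps}.
\]
Put $\kappa=10^{-3}$. Let $P_i$ be the log-concave distribution on $K_i$ with density $\exp(\kappa\sum_{j<i}X_j)/Z_i$. We take $\lambda_i$ to be its mean.

Suppose that candidate $s$ passes (R1), and let $V=v_1+\dots+v_s$. Add the average of the first $s$ candidates to the library, with floor $\ell+(\lambda_i\cdot V-n\eps/2)/s$. By Lemma \ref{lem:valid} this floor is correct until the first failure. The new entry ensures that
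\begin{equation}\label{eq:prefix}
(\lambda-\lambda_i)\cdot V\ge-n\eps/2\qquad\text{for all }\lambda\in K_{i+1}.
\end{equation}
If the standard deviation of $\lambda\cdot V$ under $P_i$ exceeds $10n\eps$, end the run without executing the candidate. Otherwise execute it once and continue.

\paragraph{The number of runs.}
Suppose that the phase reaches run $N$. Under $P_i$, the variable $X_i$ has mean $0$ and standard deviation at most $10$. So Lemma \ref{lem:geometry}(iii) gives $\E_{P_i}e^{\kappa|X_i|}\le1.03$.

A run $i<N$ ends either by the standard deviation test or by adding an entry in (R2). By \eqref{eq:prefix} and Lemma \ref{lem:geometry}(iii), both cases remove $P_i$-mass at least $1/e-1/20>0.3$. Hence $Z_{i+1}\le\frac34Z_i$, where $Z_1=\vol(K_1)$.

On the other hand, \eqref{eq:prefix} gives $X_i\ge-1/2$ on $K_N$ for every $i<N$. So $Z_N\ge e^{-\kappa N/2}\vol(K_N)$. Comparing the two bounds and using \eqref{eq:volume} gives $N=O(mL)$.

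\paragraph{The accumulated imbalance.}
Now let $N$ be the last run, and let $\Psi$ be either of the affine functions $\sum_{i<N}X_i\pm X_N$. We have $\int_{K_N}e^{\kappa\Psi}\le2Z_N\le2\vol(K_1)$. The function $\Psi$ varies by at most $J=8Nm/(\zeta\eps)=e^{O(L)}$ over $K_N$. Shrinking $K_N$ by the factor $J$ toward a maximizer of $\Psi$ gives a subset of volume $J^{-m}\vol(K_N)$ on which $\Psi\ge\max_{K_N}\Psi-1$. Together with \eqref{eq:volume}, this shows that $\max_{K_N}\Psi=O(mL)$ for both signs.

Since $\sum_{i<N}X_i\ge-N/2$ on $K_N$, it follows that
\begin{equation}\label{eq:debt}
\Big|\sum_{i\le N}X_i(\lambda)\Big|=O(mL)\qquad\text{for all }\lambda\in K_N .
\end{equation}
Thus $W=\sum_iV_i$ has $\omega_{K_N}(W)=O(mLn\eps)$.

Let $U=1+\lceil4\omega_{K_N}(W)/\eps\rceil$. Apply Lemma \ref{lem:comp} to the library as it stood at the start of run $N$, with $\lambda=\lambda_N$ and $v^\circ=-W/U$. Close the phase by deploying the resulting mixture for $U$ rounds. The imbalances in the phase now sum to $0$, and the phase has taken $O(mLn)$ rounds. Neither fact depends on the absence of failures. For $C$ large, all phases therefore finish within $T$ rounds.

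\paragraph{Regret.}
Suppose that there is no failure, and that run $i$ executes $s_i$ candidates. By Lemma \ref{lem:valid}, their total value is at least $s_i\ell-n\eps/2+\lambda_i\cdot V_i$. The closing rounds have total value at least $U(a-\eps/4)-\lambda_N\cdot W$. The terms involving prices add up to $-n\eps\sum_iX_i(\lambda_N)$, which \eqref{eq:debt} bounds. Since $\OPT\le a+\eps$, the phase has regret $O(mLn\eps)=O(mL\bar\rho^2/\eps)$.

Summing over the phases and adding $\eps_*T$ gives $O(\sqrt{mL}\,\bar\rho\sqrt T)$. Failures are handled as in part (a). \qed

\subsection{Proof of Theorem \ref{thm:eo}}\label{app:eo}

We may assume $\delta\le1/T$. First accept everyone for $T_0=\lceil C(m\ln T+\ln(1/\delta))/(\mu\beta^2)\rceil$ rounds. This is $0$-fair and costs at most $2T_0$. If $T_0\ge T$ we are done, so assume $T_0<T$. On this sample, let $\hat n_j$ be the empirical version of $n_j=\Prob(x\in\Gamma_j,\,y=-1)$, and let $\widehat{\FPR}(\pi)$ be the vector of empirical false positive rates. If some $\hat n_j<2\mu/3$, accept everyone forever. Otherwise we build a priced family for the set
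\[
\cC=\Big\{c\in[-1,2]^m:\ \max_jc_j-\min_jc_j\le\gamma+\tfrac34\beta\Big\}.
\]

The initial policies accept one group with probability $0$ or $1$, and all others with probability $1/2$. Their imbalances are $\pm e_j/2$, so $\zeta=1/2$.

Given $\lambda\in[-4,4]^m$, let $\tau_j$ be $\lambda_j/\hat n_j$ rounded to a multiple of $1/T$. Then $|\tau_j|\le8/\mu$. Put $B=1+8/\mu$ and run the learner. When it accepts a member of group $j$, give it a random $\pm1$ label with mean $(y-\tau_j\one\{y=-1\})/B$. For its policy $\pi_s$, set $v_s=\widehat{\FPR}(\pi_s)-c$, where $c$ maximizes $\lambda\cdot c$ over $\cC$.

\paragraph{Fairness.}
For each run, draw in advance the random bits and the i.i.d.\ examples that its copy of the learner will use. Its policies then depend on the initial sample only through $\tau$, which has at most $(17T/\mu)^m$ possible values. Apply Chernoff and Hoeffding bounds, with a union bound over $\tau$, the runs, the steps and the groups. With probability $1-\delta$,
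\[
|n_j/\hat n_j-1|\le\beta/8\qquad\text{and}\qquad|\widehat{\FPR}_j(\pi)-\FPR_j(\pi)|\le\beta/8
\]
for every $j$ and every candidate policy $\pi$. A balanced mixture has its empirical rates in $\cC$. On this event it is therefore $(\gamma+\beta)$-fair.

\paragraph{Regret.}
Let $\pi^*$ be the best $\gamma$-fair policy in $\Delta(\cH)$, and let $\tilde S_j(\pi)=\FPR_j(\pi)\,n_j/\hat n_j$. Rounding the prices changes each policy's priced value by at most $1/T$. So the learner's guarantee gives, with probability $1-1/T$ and for all $s$,
\[
\sum_{i\le s}\big(u(\pi_i)-\lambda\cdot\tilde S(\pi_i)\big)\ge s\big(u(\pi^*)-\lambda\cdot\tilde S(\pi^*)\big)-(B\rho+2)\sqrt s .
\]
On the event above, the vector $\tilde S(\pi^*)+\widehat{\FPR}(\pi_i)-\tilde S(\pi_i)$ is within $3\beta/8$ of $\FPR(\pi^*)$ in every coordinate. So it lies in $\cC$, and its inner product with $\lambda$ is at most $\lambda\cdot c$. Substituting this gives \eqref{eq:honest} with $\rho'=B\rho+2$. Proposition \ref{prop:core}(a), with $q=O(mL^2/T)$, completes the proof. \qed

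\subsection{Proof of Proposition \ref{prop:etc}}\label{app:etc}

We show that $n\le T$ examples suffice to estimate all values $u(h)$ with expected maximum error $O(\rho\log T/\sqrt n)$. We may assume $4\rho/\sqrt n\le1/2$. Distances between policies are measured by $\E|\pi-\pi'|$.

\paragraph{A packing bound.}
Let $4\rho/\sqrt n\le\eta\le1$. Suppose that $h_1,\dots,h_N\in\cH$ are more than $\eta$ apart and are all within $2\eta$ of some $h_0\in\cH$. Put $\theta=2\rho/(\eta\sqrt n)\le1/2$, and let $\cD_i$ have $\E[y\mid x]=\theta(2h_i(x)-1)$.

Under $\cD_i$, a policy $\pi$ has regret $\theta\,\E|\pi-h_i|$. So with probability at least $3/4$, the average of the learner's first $n$ policies is within $\eta/2$ of $h_i$, and this identifies $i$. Also $\mathrm{KL}(\cD_i^n\|\cD_0^n)\le8n\eta\theta^2=32\rho^2/\eta$. Fano's inequality now gives $\ln N\le44\rho^2/\eta$.

\paragraph{Chaining.}
Let $\eta_j=2^{-j}$, and start from a single classifier at level $0$. At level $j$, take a maximal $\eta_j$-separated set within distance $\eta_{j-1}$ of each point of level $j-1$. This gives an $\eta_j$-cover of $\cH$ whose size has logarithm at most $88\rho^2/\eta_j$. Stop at the last level with $\eta_j\ge4\rho/\sqrt n$.

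Deploy the policy $1/2$ for $n$ rounds. Estimate $u(h)$ by the importance-weighted empirical value of the nearest classifier in the last level. A point of level $j$ differs from its parent on a set of mass at most $2\eta_j$. By Bernstein's inequality, the expected maximum error over these differences is $O(\rho/\sqrt n+\rho^2/(\eta_jn))=O(\rho/\sqrt n)$. Summing over the levels proves the claim.

Extend the estimates linearly to distributions over $\cH$, and deploy the fair one with the largest estimate. With partial feedback, take $n=\min\{T,\lceil(\rho T)^{2/3}\rceil\}$. With full feedback, recompute the estimates from all past examples in each round. \qed

\section{Proof of Theorem \ref{thm:lower}(a)}\label{app:free}

In this appendix $L$ is a large constant multiple of $\ln T$, and $d=QL$. Note that $\ln(M|\Phi|)=O(d)$. ``With high probability'' means with failure probability $T^{O(1)}e^{-L}$, so all such events hold together with probability $1-1/T$.

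The learner rejects all inactive individuals, and until the last paragraph we count only active arrivals. Let $u_j(\pi)$ be the value of $\pi$ conditional on an active member of group $j$. Define
\[
V_{ij}=\max\Big\{0,\max_{\phi}u_j(h_{i,\phi})\Big\}\le\frac1m,\qquad V_i=\frac1m\sum_jV_{ij},\qquad V^*=\max_iV_i .
\]
Then $\max_{h\in\cH}u(h)=pV^*$. We first show how to run a pilot study in a single group.

\begin{lemma}\label{lem:probe}
For each group $j$ and each $\alpha\in[1/T,1/m]$ there is a \emph{probe} that uses $O(Ld/(m\alpha^2))$ arrivals from group $j$. With high probability it estimates every $V_{ij}$ to within $\alpha$, and the running sum of the values $u_j$ of its policies stays above $-O(d/\alpha)$.
\end{lemma}

\begin{proof}
We use stages $\alpha'=1/m,\,1/(2m),\dots$, and stop after the first stage with $\alpha'\le\alpha$. We keep a set $\cA$, which initially contains all classifiers $h_{i,\phi}$. The invariant at the start of a stage is that $u_j\ge-\alpha'$ on $\cA$, and that $u_j<0$ on the classifiers already removed.

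Choose weights $w_h\ge0$ on $\cA$ to maximize $\E\ln(m\alpha'+q)-\frac1m\sum_hw_h$, where $q=\sum_hw_hh$. The optimality conditions are
\[
\E\Big[\frac{h}{m\alpha'+q}\Big]\le\frac1m\qquad\text{for all }h\in\cA,\text{ with equality if }w_h>0 .
\]
Multiply by $w_h$ and sum. Summing over all of $\cA$ shows that the total weight is at most $m$. Summing over the classifiers with attribute $i$ shows that their total weight $w^{(i)}$ is at most $m\,\Prob(\xi_i=1)=1$. Since $q\le\sum_iw^{(i)}\xi_i$ and the attributes are independent, $\E e^q\le e^{e-1}$. Hence $\E(q-L)^+\le e^{2-L}$.

Deploy $\pi=\min\{1,(m\alpha'+q)/(L+1)\}$. By the invariant and the bounds above,
\[
u_j(\pi)\ge-\frac{3m\alpha'}{L},\qquad \pi\ge\frac{m\alpha'}{L+1},\qquad \E\Big[\frac h\pi\Big]\le\frac{L+2}{m}\quad\text{for all }h\in\cA .
\]
By Bernstein's inequality, $O(Ld/(m\alpha'^2))$ arrivals give importance-weighted estimates of all $u_j(h)$, $h\in\cA$, to within $\alpha'/4$. The value lost on these arrivals is $O(d/\alpha')$. Remove the classifiers whose estimates are below $-\alpha'/4$. This restores the invariant for the next stage.

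At the end, estimate $V_{ij}$ by the largest estimate among the remaining classifiers with attribute $i$, or by $0$ if none is positive. The bounds for the stages form geometric series.
\end{proof}

The learner works in epochs of $n=1,2,4,\dots$ arrivals. In an epoch of length $n$, let $\eta=C'\sqrt{Ld/n}$ for a large constant $C'$. Each epoch selects a set of $12$ attributes, which is used in the next epoch. If $\eta>1/m$, the learner rejects everyone and selects an arbitrary set. Its regret in such an epoch is at most $n/m\le\eta n$. Now suppose that $\eta\le1/m$.

\paragraph{Selecting attributes.}
For each positive integer $r\le1/(m\eta)$, draw a uniform group $j_r$ and probe it to accuracy $r\eta$. Probes in the same group are run one after another. Together they need $\sum_rO(Ld/(mr^2\eta^2))\le n/(2m)$ arrivals, so with high probability they finish within the epoch. They lose value $\sum_rO(d/(r\eta))=O(\eta n)$.

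The \emph{score} of attribute $i$ is the number of $r$ for which the estimate of $V_{ij_r}$ is at least $2r\eta$. It lies between $\#\{r:V_{ij_r}\ge3r\eta\}$ and $\#\{r:V_{ij_r}\ge r\eta\}$. The first count has mean at least $V_i/(3\eta)-1$, and the second has mean at most $V_i/\eta$. By Lemma \ref{lem:counts}, with high probability every score lies between $V_i/(6\eta)-L-1$ and $2V_i/\eta+L$.

Select the set $I$ of the $12$ attributes with the highest scores. Either $I$ contains an optimal attribute, or each of its members has $V_i\ge V^*/12-2L\eta$. In both cases
\begin{equation}\label{eq:select}
\sum_{i\in I}V_i\ge V^*-24L\eta .
\end{equation}
This inequality also holds, trivially, when $\eta>1/m$.

\paragraph{Using the selected attributes.}
Let $I$ now be the set from the previous epoch. Consider the arrivals that are not used by a probe, and reject those that have no attribute in $I$. On the others, run a separate finite-class learner in each group. Its class consists of all unions of at most one $h_{i,\phi}$ for each $i\in I$. The logarithm of the size of this class is $O(d)$. With high probability, the algorithm of \cite{AHK14} therefore has regret $O(\sqrt{dN})$ after $N$ arrivals, for every $N$. With high probability these $m$ learners receive $O(n/m)$ arrivals in total. By Cauchy--Schwarz, their total regret is $O(\sqrt{dn})$.

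Any two attributes overlap on mass $1/m^2$. So the value $u_j$ of the best union for group $j$ lies between $\sum_{i\in I}V_{ij}-O(1/m^2)$ and $12/m$. In particular, the arrivals used by probes forgo a total of $O(n/m^2)$.

Combine these bounds with \eqref{eq:select} for the previous epoch. Azuma's inequality lets us pass between rewards and their conditional means at a cost of $O(\sqrt{Ln})$. For every $t\le n$, the total reward on the first $t$ arrivals of the epoch is then at least
\[
tV^*-O(L\eta n+n/m^2).
\]
With high probability there are at most $2pT+L=O(m^3Q)$ active arrivals in all, so $n/m^2=O(\sqrt{Qn})$. The error term is thus $O(L^2\sqrt{Qn})$.

\paragraph{Summing up.}
Let $n_t$ be the number of active arrivals in the first $t$ rounds. If $pt<L$, the regret through round $t$ is at most $2pt\le2L$. Otherwise, with high probability $pt-O(\sqrt{Lt})\le n_t\le3pt$. Summing over the epochs, the total reward through round $t$ is at least $n_tV^*-O(L^2\sqrt{Qn_t})$. One more use of Azuma's inequality gives
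\[
\sum_{t'\le t}\big(pV^*-u(\pi_{t'})\big)=O\big(L^2\sqrt{pQt}+\sqrt{Lt}\big)=O\big(\rho L^2\sqrt t\big)\qquad\text{for all }t\le T .
\]
So this algorithm is an $O(\rho\log^2T)$-learner. \qed

\end{document}
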